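# Opponent Complexity in Off-Policy Policy Profile Selection for Two-Player Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy selection in a two-player zero-sum Markov game uses historical data to choose, from given policy classes, a profile with low exploitability. Abe and Kaneko bounded both the error of exploitability evaluation and the regret of selection by a multiple of $\kappa(\Pi)/\sqrt n$ for large $n$, where $\kappa(\Pi)$ is an entropy integral. We determine how far the dependence on the classes can be improved when the game is fixed and $n$ grows, for stationary deterministic classes on a countable state space. For evaluation, $\kappa(\Pi)$ can be removed. For selection from any two uncountable classes, the order $\kappa(\Pi)/\sqrt n$ is optimal, and no rate is possible without the entropy assumption. The cause is the opponent: a player's optimal asymptotic constant is of the order of the square root of the dimension of the *opponent's* class, regardless of the dimension of the player's own. We also exhibit classes for which evaluation and best responses are easy, yet learning an equilibrium is arbitrarily slow.

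## 1 Introduction

Off-policy selection is the task of choosing a good policy from a class, using data collected by another policy. With one player, the worst-case regret is of order $\sqrt{d/n}$ for a class of VC dimension $d$ [4, 14]. This bound is pessimistic in a fixed environment, where the regret is $o_p(n^{-1/2})$ [15]. Recently, Hanneke and Moran [12] classified all fixed-distribution rates in binary classification. The optimal rate is either faster than $n^{-1/2}$ or arbitrarily slow, and many classes of infinite VC dimension are on the fast side.

Abe and Kaneko [1] studied evaluation and selection in two-player zero-sum Markov games (TZMGs). Under an entropy assumption, they gave bounds of order $\kappa(\Pi)/\sqrt n$ for both tasks, beyond a sample size that may depend on the game. These are fixed-game guarantees. The single-player theory therefore suggests that the entropy factor could be removed and the assumption greatly weakened.

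In this study, we show that this is true for evaluation and false for selection. Suppose that a player's class is uncountable and is a countable union of finite-dimensional classes. If the opponent's class has dimension $d$, the best possible asymptotic regret is of order $\sqrt{d/n}$. If $d=\infty$, the regret can decay arbitrarily slowly. These lower bounds hold for every such pair of classes.

We also study mixtures of policies. Here, even choosing a mixing weight between two policies can be arbitrarily slow, although a best response to each fixed weight is learned at a superpolynomial rate. To our knowledge, these are the first fixed-game results that characterize the cost of the opponent's policy class.

## 2 Preliminary

### 2.1 Two-Player Zero-Sum Markov Game

We fix the state space $\mathcal S=\{1,2,\dots\}$, finite action spaces $\mathcal A_1,\mathcal A_2$, and a horizon $T\ge2$. A *game* $G$ consists of an initial distribution and time-independent transition and reward distributions, with rewards in $[-1,1]$. Let $\Omega_i$ be the set of Markov policies of player $i$. Player 1 maximizes, and player 2 minimizes,
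$$v(\pi_1,\pi_2)=\mathbb E_{\pi_1,\pi_2}\Big[\sum_{t=1}^T r_t\Big].$$
A *mixture* draws one policy at the start of an episode.

The state space in [1] is finite. Their entropy assumption then forces the policy class to be finite, so the regret is eventually zero with high probability. We allow countably many states so that the fixed-game question is nontrivial.

### 2.2 Policy Classes and Exploitability

Let $\Pi_i\subset\mathcal A_i^{\mathcal S}$ be classes of stationary deterministic policies, and let $\Pi=\Pi_1\times\Pi_2$. The exploitability within $\Pi$ is
$$v^{\exp}_\Pi(\sigma_1,\sigma_2)=\max_{\pi_1\in\Pi_1}v(\pi_1,\sigma_2)-\min_{\pi_2\in\Pi_2}v(\sigma_1,\pi_2).$$
Replacing $\Pi_i$ by $\Omega_i$ gives the unrestricted exploitability $v^{\exp}$. The regret of player 1 is
$$L_1(\sigma_1)=\max_{\pi_1\in\Pi_1}\min_{\pi_2\in\Pi_2}v(\pi_1,\pi_2)-\min_{\pi_2\in\Pi_2}v(\sigma_1,\pi_2),$$
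and $L_2$ is defined symmetrically. Then $L_1+L_2=v^{\exp}_\Pi-\min_\Pi v^{\exp}_\Pi$.

A class $H$ *shatters* a finite set $Y\subset\mathcal S$ with action $a$ if every subset of $Y$ equals $\{y\in Y:\pi(y)=a\}$ for some $\pi\in H$. Its dimension $\dim H$ is the supremum of the sizes of shattered sets. For two actions, this is the VC dimension. We call $H$ *$\sigma$-VC* if it is a countable union of finite-dimensional classes. All countable classes and all finite-dimensional classes are $\sigma$-VC.

## 3 Off-Policy Evaluation and Selection in a Fixed Game

The historical data $\mathcal D$ consist of $n$ independent trajectories from a behavior profile $\pi^b$. A method, possibly randomized, knows $\Pi$ and $\pi^b$ but not $G$. In *evaluation*, it estimates $v^{\exp}_\Pi(\pi^e)$ for a given Markov profile $\pi^e$, and the loss is the absolute error. In *selection*, it outputs a member of $\Pi$, unless we state otherwise.

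For a loss $L$, we define the *optimal asymptotic constant*
$$\Lambda(L)=\inf_{\text{method}}\ \sup_G\ \limsup_{n\to\infty}\ \sqrt n\,\mathbb E[L].$$
We call $L$ *arbitrarily slow* if, for every method and every positive sequence $\varepsilon_n\to0$, there is one game in which $\mathbb P(L\ge\varepsilon_n)\ge1/8$ for infinitely many $n$. In both definitions, the hard game may not change with $n$.

Theorems 6 and 7 of [1] are stated for $v^{\exp}$. Their proofs, however, treat the best responses as members of $\Pi_i$, so the quantity they control is $L_1+L_2$. We study this quantity first and treat $v^{\exp}$ in Corollary 3.

### 3.1 Notation

- $d_i=\dim\Pi_i$, and $\mathbb E_{\mathcal D}$ is the empirical average.
- For finite $F\subset\mathcal S$, $H[\pi,F]$ is the set of members of $H$ that agree with $\pi$ on $F$.
- $\eta_m$ is the probability under $\pi^b$ that $\max_{t\le T}s_t>m$, and $\hat\eta_m$ is its empirical frequency.
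- The constants $c$, and those implicit in $\asymp$, depend only on $T$, $|\mathcal A_1|$, $|\mathcal A_2|$ and $\beta$ below. The variance factors in [1] are bounded by such constants.

We make the following assumptions throughout.

**Assumption 1.** The behavior policies give every action probability at least $\beta>0$.

**Assumption 2.** Each $\Pi_i$ has at least two members and is closed under pointwise limits.

Thus $\Pi_i$ is compact and $d_i\ge1$.

Given finitely many state trajectories, the Hamming distance between two profiles is the fraction of trajectories on which they disagree somewhere. Let $N_H(\epsilon,\Pi)$ be the supremum of the resulting covering numbers, and let $\kappa(\Pi)=\int_0^1\sqrt{\log N_H(\epsilon^2,\Pi)}\,d\epsilon$. The *entropy assumption* (Assumption 3 of [1]) is that $\log N_H(\epsilon,\Pi)=O(\epsilon^{-\alpha})$ for some $\alpha<1/2$.

**Lemma 1.** *The entropy assumption holds if and only if $d_1,d_2<\infty$. In that case, $\kappa(\Pi)\asymp\sqrt{d_1+d_2}$.*

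## 4 Off-Policy Value Estimator and Localization

Importance sampling suffices for our upper bounds. For a trajectory and a Markov profile $\pi$, let
$$W=\frac{\sum_t r_t}{\prod_t\pi^b_{1,t}(a^1_t|s_t)\pi^b_{2,t}(a^2_t|s_t)},\qquad g_\pi=W\prod_t\pi_{1,t}(a^1_t|s_t)\pi_{2,t}(a^2_t|s_t).$$
Then $|W|\le B:=T\beta^{-2T}$ and $\mathbb E[g_\pi]=v(\pi)$. We set $\hat v(\pi)=\mathbb E_{\mathcal D}[g_\pi]$. If $\pi$ and $\pi'$ agree on $\{1,\dots,m\}$, then
$$|v(\pi)-v(\pi')|\le B\eta_m. \tag{1}$$
Since $\eta_m\to0$, all extrema over $\Pi_i$ in this paper are attained.

Suppose that $\Pi_1$ is $\sigma$-VC. Taking closures preserves dimension, so we can write $\Pi_1=\bigcup_{k\ge1}H_k$, with $H_k$ closed, possibly empty, and of dimension at most $k$. If $\Pi_1$ is countable, we take the $H_k$ to be singletons. A *cell* is a triple $(k,m,H)$, where $H=H_k[\pi,\{1,\dots,m\}]$ for some $\pi\in H_k$. We enumerate the countably many cells in advance.

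For a nonempty opponent set $O\subset\Omega_2$, let $f=\inf_{\pi_2\in O}v(\cdot,\pi_2)$, $\hat f=\inf_{\pi_2\in O}\hat v(\cdot,\pi_2)$, and $f^*=\max_{\Pi_1}f$.

> **Algorithm 1: Localized maximin selection**
>
> 1. Let $n_\zeta$ count the occurrences of each state-action sequence $\zeta=(s_t,a_t^1,a_t^2)_{t\le T}$ in $\mathcal D$. Set $U_n=\frac{2B}{n}\sum_\zeta\sqrt{n_\zeta}$ and $\hat\epsilon=U_n+2n^{-1/4}$.
> 2. Take the first cell $(k,m,H)$ with $\hat\eta_m\le 1/k+\hat\epsilon$ and $\max_H\hat f\ge\max_{\Pi_1}\hat f-2\hat\epsilon$.
> 3. Output a maximizer $\hat\pi_1$ of $\hat f$ on $H$, and the estimate $\hat f(\hat\pi_1)$.

Some cell always passes: take one that contains a maximizer of $\hat f$, with $m$ above all observed states.

**Lemma 2.** *In every game, Algorithm 1 satisfies the following.*

*(a) The quantity $\limsup_n\sqrt n\,\mathbb E\big[f^*-f(\hat\pi_1)+|\hat f(\hat\pi_1)-f^*|\big]$ is at most $c\sqrt{d_2}$ if $O=\Pi_2$, and at most $c$ if $O$ is a single policy.*

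*(b) If $\Pi_1$ is countable, then for every $O$ and all large $n$, $\mathbb E[f^*-f(\hat\pi_1)]\le ce^{-\sqrt n/c}$.*

## 5 Off-Policy Exploitability Evaluation

**Theorem 1 (Evaluation without an entropy factor).** *Fix a target profile $\pi^e$. If $\Pi_1$ and $\Pi_2$ are $\sigma$-VC, there is an estimator $\hat v^{\exp}$ such that, in every game,*
$$\limsup_{n\to\infty}\sqrt n\,\mathbb E\big|\hat v^{\exp}-v^{\exp}_\Pi(\pi^e)\big|\le c.$$
*Otherwise, the evaluation error is arbitrarily slow.*

The constant does not depend on $\Pi$, and the bound covers many classes with $\kappa(\Pi)=\infty$. The proof is in Appendix A.2.

## 6 Best Policy Profile Selection

We now state the main result.

**Theorem 2 (Optimal constant for one player).**

1. *If $\Pi_1$ is countable, then $\Lambda(L_1)=0$.*
2. *If $\Pi_1$ is uncountable and $\sigma$-VC, and $d_2<\infty$, then*
$$\tfrac1{32}\sqrt{d_2}\ \le\ \Lambda(L_1)\ \le\ c\sqrt{d_2}.$$
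*Moreover, for every method there is a game in which $\mathbb P\big(L_1\ge\frac1{64}\sqrt{d_2/n}\big)\ge\frac18$ for infinitely many $n$.*
3. *In all remaining cases, $L_1$ is arbitrarily slow.*

Note that $d_1$ does not appear in the constant. Applying the theorem to both players and using Lemma 1, we obtain the following.

**Corollary 1 (Sharpness of the selection bound).** *Let $\Pi_1$ and $\Pi_2$ be uncountable. If the entropy assumption holds, then $\Lambda(L_1+L_2)\asymp\kappa(\Pi)$. Otherwise, $L_1+L_2$ is arbitrarily slow.*

**Proof sketch of Theorem 2.** The upper bounds come from Lemma 2. For the lower bound in part 2, we show that every uncountable class has a linear image containing a product of $d$ Cantor sets.

**Lemma 3.** *Let $\Pi_1$ be uncountable, $d\ge1$, and $F_0\subset\mathcal S$ finite. There are an action $a$, numbers $0<w_k\le2^{-k}$, and functions $q_1,\dots,q_d:\mathcal S\setminus F_0\to\mathbb R$ with $\|q_j\|_1\le1$ such that the following holds. The image of $\Pi_1$ under the map $u$ with coordinates*
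$$u_j(\pi)=\sum_xq_j(x)\mathbf 1\{\pi(x)=a\}$$
*contains $\theta(\omega)=\sum_{k\ge1}w_k\omega_k$ for every sequence $\omega=(\omega_k)_{k\ge1}$ in $\{\pm1\}^d$.*

We construct a game in which an opponent who shatters $d$ states collects a multiple of $\|u(\pi_1)-\theta\|_1/d$. Player 1 must therefore estimate $d$ means, each from about $n/d$ observations, at infinitely many scales. For the details, see Appendix A.3.

When $d_2=\infty$, the difficulty persists even if the candidates contain an exact equilibrium, the output is unrestricted, and the method is given an approximate model.

**Theorem 3 (Opponents of infinite dimension).** *Let $d_2=\infty$, and let $\Sigma$ be either*

*(i) an uncountable class $\Pi_1$, or*

*(ii) the set of mixtures of two stationary deterministic policies that differ at infinitely many states.*

*Let $\delta_n\in(0,1]$ be nonincreasing, and let $\varepsilon_n=o(\delta_n)$. Consider any method that receives $\mathcal D$ and a model $\tilde G_n$, and outputs a mixture $\hat\sigma$ of Markov policies. There are a game $G$ and nonrandom models $\tilde G_n$ such that:*

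1. *some $(\sigma^*,\bar\pi)\in\Sigma\times\Pi_2$ is a Nash equilibrium of the unrestricted game, with value $0$;*
2. *the values of every profile in $\tilde G_n$ and in $G$ differ by at most $\delta_n$;*
3. *$\mathbb P\big(\min_{\pi_2\in\Pi_2}v(\hat\sigma,\pi_2)\le-\varepsilon_n\big)\ge1/8$ for infinitely many $n$.*

Solving the model gives regret at most $2\delta_n$, so the data cannot guarantee a better order. In particular, double robustness cannot replace the entropy assumption (see the remark in Appendix A.1).

**Proof sketch of Theorem 3.** The game contains a sequence of rare blocks of states. Each block punishes one of two alternatives for player 1, through rewards with random state-dependent signs. Until a state of the block repeats, the data do not reveal which alternative is punished. The opponent's class can single out the states with the harmful sign. For the details, see Appendix A.1.

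Two consequences are proved in Appendix A.4.

**Corollary 2 (Mixed equilibria).** *Suppose that each $\Pi_i$ contains two policies that differ at infinitely many states. Let the method output mixtures $\hat\sigma_i$ over $\Pi_i$, with loss $v^{\exp}_\Pi(\hat\sigma_1,\hat\sigma_2)$. If the entropy assumption holds, an expected loss of at most $c\kappa(\Pi)/\sqrt n$ is attainable. Otherwise, the loss is arbitrarily slow.*

**Corollary 3 (Unrestricted exploitability).** *The loss $v^{\exp}(\hat\pi)-\min_\Pi v^{\exp}$ has $\Lambda=0$ if both classes are countable. Otherwise, it is arbitrarily slow, even among games in which $\Pi$ contains a Nash equilibrium.*

## 7 Examples

We take two actions and identify $\mathcal S$ with other countable sets as needed.

- *Thresholds* are the nondecreasing maps $\mathbb Q\to\{0,1\}$. This class is uncountable and has dimension $1$.
- *Halfspaces* on $\mathbb Q^m$, with their limits, form an uncountable class of dimension $m+1$.
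- *Monotone policies* are the coordinatewise nondecreasing maps $\mathbb N^2\to\{0,1\}$, an example from [6]. Each is determined by finitely many minimal points, so the class is countable. It shatters every antidiagonal, so its dimension is infinite.

Theorem 2 gives the following values of $\Lambda(L_1)$.

| Own class | vs. thresholds | vs. halfspaces | vs. monotone policies |
|---|---|---|---|
| Thresholds | $\asymp1$ | $\asymp\sqrt m$ | arbitrarily slow |
| Halfspaces | $\asymp1$ | $\asymp\sqrt m$ | arbitrarily slow |
| Monotone policies | $0$ | $0$ | $0$ |

Now let both players use monotone policies. The exploitability of any fixed profile can be evaluated at rate $n^{-1/2}$ (Theorem 1). A best response within the class to any fixed policy can be learned with superpolynomially small regret (Lemma 2). Nevertheless, learning a mixed equilibrium is arbitrarily slow (Corollary 2).

## 8 Related Work

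The problem and its entropy bounds are due to Abe and Kaneko [1], who build on the single-player analysis of [18]. Other studies on offline TZMGs give finite-sample or minimax guarantees under coverage conditions [8, 9, 17]. The hard instances in minimax lower bounds may change with $n$, so such bounds do not limit a fixed-game guarantee. In contrast, each of our lower bounds holds in a single game.

The closest results concern fixed-distribution rates for one learner [3, 6, 7, 12, 15]. There, the rate is determined by the learner's own class. Our countability and $\sigma$-VC conditions play the roles of the tree conditions in [6, 12], and countable unions of VC classes appear in [5]. Part 1 of Theorem 2 and the lower bounds for classes that are not $\sigma$-VC are counterparts of those results. The dependence on the opponent's class is the main contribution of this study.

Several techniques are borrowed. Choosing an infinite sequence at random and applying Fatou's lemma follows [3, 6], and we combine this with Assouad's method. Hiding random signs on many rare states goes back to Devroye [10], and to [2] for estimating an optimal value. Localization around an optimal policy underlies [15]. Taking the first acceptable cell is a form of identification by enumeration [11].

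## 9 Conclusion

In this study, we determined the role of the policy classes in fixed-game off-policy guarantees for TZMGs. The entropy factor can be removed from evaluation. For selection from uncountable classes, both the factor and the entropy assumption are necessary, because each player pays for the dimension of the other's class.

Our constants are not matched in $T$, $\beta$, or the numbers of actions, and Algorithm 1 is not computationally efficient. As usual for fixed-distribution rates, the lower bounds hold along a subsequence of sample sizes. General stochastic classes and unknown behavior policies are left for future work.

## References

[1] K. Abe and Y. Kaneko. Off-policy exploitability-evaluation in two-player zero-sum Markov games. AAMAS, 2021. arXiv:2007.02141.

[2] A. Antos, L. Devroye, and L. Györfi. Lower bounds for Bayes error estimation. *IEEE TPAMI*, 1999.

[3] A. Antos and G. Lugosi. Strong minimax lower bounds for learning. *Machine Learning*, 1998.

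[4] S. Athey and S. Wager. Policy learning with observational data. *Econometrica*, 2021.

[5] G. Benedek and A. Itai. Nonuniform learnability. *JCSS*, 1994.

[6] O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff. A theory of universal learning. STOC, 2021.

[7] O. Bousquet, S. Hanneke, S. Moran, J. Shafer, and I. Tolstikhin. Fine-grained distribution-dependent learning curves. COLT, 2023.

[8] C. Chen, Y. Zhang, X. Liu, Z. Xie, S. D. Liu, and N. Jiang. Offline two-player zero-sum Markov games with KL regularization. arXiv:2605.13025.

[9] Q. Cui and S. Du. When are offline two-player zero-sum Markov games solvable? NeurIPS, 2022.

[10] L. Devroye. Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. *IEEE TPAMI*, 1982.

[11] E. M. Gold. Language identification in the limit. *Information and Control*, 1967.

[12] S. Hanneke and S. Moran. A theory of universal agnostic learning. arXiv:2601.20961.

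[13] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *JCTA*, 1995.

[14] T. Kitagawa and A. Tetenov. Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, 2018.

[15] A. Luedtke and A. Chambaz. Faster rates for policy learning. arXiv:1704.06431.

[16] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[17] Y. Yan, G. Li, Y. Chen, and J. Fan. Model-based reinforcement learning for offline zero-sum Markov games. arXiv:2206.04044.

[18] Z. Zhou, S. Athey, and S. Wager. Offline multi-action policy learning: Generalization and optimization. *Operations Research*, 2023.

## A Proofs of Theorems

We treat a method's random seed as part of the data. In the constructed games, $o$ is an absorbing state with reward $0$. Unless specified otherwise, a state gives reward $0$ and leads to $o$, and all unassigned probability goes to $o$. We use the following lemma.

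**Lemma 4.** *Let $H$ be a closed class.*

*(a) If $\dim H=\infty$, there is $\bar\pi\in H$ with $\dim H[\bar\pi,F]=\infty$ for every finite $F$.*

*(b) If $H$ is uncountable, there is a nonempty $K\subset H$ such that $K[\pi,F]$ is uncountable for all $\pi\in K$ and finite $F$.*

*(c) If $H$ is not $\sigma$-VC, there is a nonempty $K\subset H$ such that $\dim K[\pi,F]=\infty$ for all $\pi\in K$ and finite $F$.*

### A.1 Proof of Theorem 3

Take any $\bar\pi\in\Pi_2$ as in Lemma 4(a). In case (i), take $K\subset\Pi_1$ as in Lemma 4(b).

**Step 1: Blocks.** A block consists of distinct states $x_1,\dots,x_N,y_1,\dots,y_N$, a mass $p$, numbers $\delta,z,h\in[0,1]$, signs $\xi_j$, functions $\psi_j:\mathcal A_1\to\{0,1\}$, and an action $b\in\mathcal A_2$.

An episode starts at $y_j$ with probability $p/N$. There, player 2 *challenges* if $\mathbf 1\{a^2=b\}\ne\mathbf 1\{\bar\pi(y_j)=b\}$. A challenge leads to $x_j$, where the reward is $\pm1$ with mean
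$$\tfrac\delta2\big(h+\xi_j(\psi_j(a^1)-z)\big).$$
Let $\lambda_j(\sigma)$ be the probability that $\sigma$ plays an action with $\psi_j=1$ at $x_j$ in step 2. The block contributes
$$\frac{p\delta}{2N}\sum_{j=1}^N\mathbb P(\pi_2\text{ challenges at }y_j)\,\big(h+\xi_j(\lambda_j(\sigma)-z)\big) \tag{2}$$
to $v(\sigma,\pi_2)$.

In a game made of disjoint blocks, call $\sigma$ *safe* if $|\lambda_j(\sigma)-z|\le h$ for every block and every $j$. A safe $\sigma$ earns at least $0$ against every opponent. The policy $\bar\pi$ never challenges, so $v(\cdot,\bar\pi)=0$. Hence any safe $\sigma$ forms a Nash equilibrium with $\bar\pi$.

**Step 2: Adding a block.** We construct games $G_k$ with $k$ blocks. Let $F_k$ consist of $o$ and the states of these blocks. We maintain nested, nonempty, compact sets $\Sigma_k\subset\Sigma$ of candidates that are safe in $G_k$:

- In case (i), $\Sigma_k=\Pi_1[\pi^{(k)},F_k]$ for some $\pi^{(k)}\in K$.
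- In case (ii), $\Sigma_k$ is a closed interval of mixing weights of length $3^{-k}$.

Start with no blocks, $n_0=0$, and $p_1=1/2$. Given $G_{k-1}$ and $p_k$, choose $n_k>n_{k-1}$ with
$$\varepsilon_{n_k}\le e_k:=3^{-k}p_k\delta_{n_k}/64.$$
This is possible because $\varepsilon_n=o(\delta_n)$. Set $\tilde G_n=G_{k-1}$ for $n_{k-1}<n\le n_k$. The new block has $p=p_k$, $\delta=\delta_{n_k}$, and $N=2n_k^2$.

In case (i), choose $\pi^0,\pi^1\in K[\pi^{(k-1)},F_{k-1}]$ that differ at infinitely many states. They exist because a policy has only countably many finite modifications. Set $z^0=0$, $z^1=1$, and $h=0$.

In case (ii), let $\pi^0,\pi^1$ be the given policies, and identify a mixture with its weight on $\pi^1$. Let $[z^0-h,z^0+h]$ and $[z^1-h,z^1+h]$ be the left and right thirds of $\Sigma_{k-1}$. In both cases,
$$z^1-z^0-2h\ge3^{-k}. \tag{3}$$

Choose $x_1,\dots,x_N\notin F_{k-1}$ at which $\pi^0$ and $\pi^1$ differ, and put $\psi_j(a)=\mathbf 1\{a=\pi^1(x_j)\}$. Choose further new states $y_1,\dots,y_N$ that $\Pi_2[\bar\pi,F_{k-1}]$ shatters with some action $b$. Finally, let $z=z^\omega$, where $\omega\in\{0,1\}$ and the signs $\xi$ are chosen in Step 3. For any such choice, the invariant continues with $\pi^{(k)}=\pi^\omega$ in case (i), and with $\Sigma_k=[z^\omega-h,z^\omega+h]$ in case (ii).

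**Step 3: Choosing the hidden parameters.** Draw $\omega$ and $\xi$ independently and uniformly, and run the method on $n_k$ trajectories of $G_k$. The model it receives does not depend on $(\omega,\xi)$. Let $E$ be the event that no $y_j$ is drawn twice. Then $\mathbb P(E)\ge1-n_k^2/(2N)=3/4$.

The law of the observed states and actions does not depend on $(\omega,\xi)$. On $E$, the rewards observed at the states $x_j$ involve distinct signs. After averaging over those signs, they are independent with mean $\delta h/2$, for either value of $\omega$. Therefore, given data in $E$, the bit $\omega$ and the signs of the undrawn indices remain independent and uniform.

At least $N/2$ indices are undrawn. By (3), each index satisfies
$$|\lambda_j(\hat\sigma)-z^\omega|-h\ge3^{-k}/2$$
for at least one value of $\omega$. So one value works for at least $N/4$ undrawn indices, and $\omega$ takes that value with conditional probability $1/2$. By symmetry of the signs, with probability at least $1/2$, at least half of these indices then have $\xi_j(\lambda_j(\hat\sigma)-z^\omega)<0$.

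Some member of $\Pi_2[\bar\pi,F_{k-1}]$ challenges at exactly those indices, and never in an earlier block. By (2), with probability at least $3/16$,
$$\min_{\pi_2\in\Pi_2}v(\hat\sigma,\pi_2)\le-\frac{p\delta}{2N}\cdot\frac N8\cdot\frac{3^{-k}}2=-2e_k. \tag{4}$$
Fix $(\omega,\xi)$ for which (4) has probability at least $3/16$. Set $p_{k+1}=e_k/(32n_k)$.

**Step 4: The limit game.** Let $G$ contain all the blocks. Since $p_{k+1}\le p_k/2$, the total mass is at most $1$, and the blocks after the $k$th have mass at most $e_k/(16n_k)$. Hence the laws of $n_k$ trajectories in $G$ and $G_k$ are within total variation $1/16$, and all values differ by at most $e_k/16$. Together with (4), this proves claim 3 at every $n_k$.

By compactness, $\bigcap_k\Sigma_k$ is nonempty. Its members are safe in $G$, which proves claim 1. For $n_{k-1}<n\le n_k$, the blocks missing from $\tilde G_n$ have mean rewards of magnitude at most $\delta_{n_k}\le\delta_n$. This proves claim 2. ∎

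**Remark.** Condition (4a) of [1] requires the products of estimated mean rewards and transition probabilities along a trajectory to have mean squared error $o(n^{-2\alpha_1})$. For $\tilde G_n$, this error is zero on the included blocks and at most $\delta_n$ pointwise on the others. Their condition (4b) holds because $\pi^b$ is known. Taking $\delta_n=n^{-\rho/2}$, $\alpha_1=\rho/4$ and $\alpha_2=1/2$, we see that their doubly robust rate conditions do not ensure regret below $n^{-\rho}$ for any $\rho>0$.

### A.2 Proof of Theorem 1

For the upper bound, apply Lemma 2(a) with $O=\{\pi_2^e\}$ to estimate the first term of $v^{\exp}_\Pi(\pi^e)$. Exchange the players for the second term.

For the lower bound, suppose by symmetry that $\Pi_1$ is not $\sigma$-VC. We show that the evaluation error and $L_1$ are each arbitrarily slow. Take $K$ from Lemma 4(c). We repeat the induction of Appendix A.1 with $\delta_n=1$, the same rules for $p_k,n_k,N,e_k$, and a different block.

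Choose new states $x_1,\dots,x_N$ that $K[\pi^{(k-1)},F_{k-1}]$ shatters with an action $a$. Let $\chi(a^1)=1$ if $a^1=a$, and $\chi(a^1)=-1$ otherwise. An episode starts at $x_j$ with probability $p/N$ and receives a reward $\pm1$ with mean $\omega\xi_j\chi(a^1)$, where $\omega\in\{0,1\}$. Choose $\pi^{(k)}\in K[\pi^{(k-1)},F_{k-1}]$ with $\chi(\pi^{(k)}(x_j))=\xi_j$ for all $j$. This policy is optimal at every state of $G_k$.

Let $\chi_j(\sigma)$ be the mean of $\chi$ under $\sigma$ at $x_j$ in step 1. The block adds
$$\frac{\omega p}{N}\sum_j\big(1-\xi_j\chi_j(\sigma)\big)\ge0 \tag{5}$$
to $L_1(\sigma)$. Player 2 has no influence, so $v_\Pi^{\exp}(\pi^e)=L_1(\pi_1^e)$.

Draw $(\omega,\xi)$ uniformly. With probability at least $3/4$, no $x_j$ repeats. The observed rewards in the block are then fair signs for either $\omega$, so $\omega$ and the undrawn signs are conditionally independent and uniform. For any $\sigma$ determined by the data, (5) is $0$ with conditional probability at least $1/2$. By symmetry of the undrawn signs, it is at least $p/4$ with conditional probability at least $1/4$.

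Thus, with probability at least $3/16$, a selected policy has regret at least $p/4$. Taking $\sigma=\pi_1^e$, any estimate errs by at least $p/8$ with probability at least $3/16$. Both amounts exceed $2e_k$, and we fix $(\omega,\xi)$ accordingly for the task under consideration. Later blocks change $L_1$ by at most $e_k/8$ and the data law by at most $1/16$ in total variation. This proves both claims. ∎

### A.3 Proof of Theorem 2

Part 1 and the upper bound in part 2 follow from Lemma 2. Part 3 follows from Appendix A.2 if $\Pi_1$ is not $\sigma$-VC, and otherwise from Theorem 3(i) with $\delta_n=1$. It remains to prove the lower bounds in part 2.

**Step 1: The game.** Let $d=d_2$, and let $\Pi_2$ shatter $\{y_1,\dots,y_d\}$ with action $b$. Put $\chi(a^2)=1$ if $a^2=b$, and $\chi(a^2)=-1$ otherwise. Take two further states $o$ and $o'$, where $o'$ is absorbing with reward $-1/T$. Apply Lemma 3 with $F_0=\{y_1,\dots,y_d,o,o'\}$. For $\theta\in[-1,1]^d$, define $G_\theta$ as follows.

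- The initial state is $y_j$ with probability $\frac1{2d}$, and is $x\notin F_0$ with probability $\frac1{4d}\sum_j|q_j(x)|$.
- At $y_j$, the reward is $\pm1$ with mean $-\chi(a^2)\theta_j/(4T)$. Independently, the next state is $x\notin F_0$ with probability $\frac12\big(|q_j(x)|+\chi(a^2)q_j(x)\big)$.
- At $x\notin F_0$, the action $a^1=a$ gives reward $(T-\frac32)/T$ and leads to $o'$. Other actions give reward $0$ and lead to $o$.

These probabilities are valid because $\|q_j\|_1\le1$. Playing $a$ at $x$ in step $t$ earns $(t-\frac32)/T$ from that step onward. This is $-\frac1{2T}$ for $t=1$ and $\frac1{2T}$ for $t=2$. For stationary policies, the terms containing $|q_j(x)|$ therefore cancel, and
$$v(\pi_1,\pi_2)=\frac1{8Td}\sum_{j=1}^d\chi(\pi_2(y_j))\big(u_j(\pi_1)-\theta_j\big).$$
The opponent can realize every sign pattern. For $\theta=\theta(\omega)$, Lemma 3 shows that the maximin value is $0$, so
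$$L_1(\pi_1)=\frac{\|u(\pi_1)-\theta\|_1}{8Td}.$$

**Step 2: One scale.** Let $n_k=\lceil dT^2/w_k^2\rceil\le2dT^2/w_k^2$, and let $\hat\pi_1$ be the output on $n_k$ trajectories. Define
$$\ell_{k,j}=\min\{|u_j(\hat\pi_1)-\theta_j|/w_k,\,1\},\qquad Z_k=\frac1d\sum_j\ell_{k,j}.$$
Then
$$L_1(\hat\pi_1)\ge\frac{w_k}{8T}Z_k\ge\frac18\sqrt{\frac d{n_k}}\,Z_k. \tag{6}$$

Flipping the sign $\omega_{k,j}$ changes $\theta_j$ by $2w_k$. This affects only the mean reward at $y_j$, by $w_k/(2T)$. For $\pm1$ variables with means $\mu,\mu'\in[-\frac12,\frac12]$, the KL divergence is at most $(\mu-\mu')^2/(1-\mu'^2)\le\frac43(\mu-\mu')^2$. The divergence between the two data laws is thus at most
$$\frac{n_k}{2d}\cdot\frac43\cdot\frac{w_k^2}{4T^2}\le\frac13.$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

For any output, the two values of $\ell_{k,j}$ sum to at least $1$. Hence their expectations in the respective games sum to at least $1/2$. If all the signs in $\omega$ are independent and uniform, the average over $\omega$ of $\mathbb E_{G_{\theta(\omega)}}[Z_k]$ is therefore at least $1/4$.

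**Step 3: One game.** Since $0\le Z_k\le1$, the reverse Fatou lemma gives an $\omega$ with $\limsup_k\mathbb E_{G_{\theta(\omega)}}[Z_k]\ge1/4$. In this game, (6) yields $\limsup_n\sqrt n\,\mathbb E[L_1]\ge\sqrt d/32$. Also, $\mathbb E[Z_k]\le\frac18+\frac78\mathbb P(Z_k\ge\frac18)$, so $\limsup_k\mathbb P(Z_k\ge\frac18)\ge\frac17$. With (6), this proves the probability bound. ∎

### A.4 Proofs of Corollaries 2 and 3

**Corollary 2.** The estimated game $\hat v$ on $\Pi$ has finitely many distinct rows and columns, so it has a mixed equilibrium. Its loss is at most $2\sup_\Pi|\hat v-v|$. Inequality (7) below and Lemma 1 give the upper bound.

If the entropy assumption fails, we may assume $d_2=\infty$. Apply Theorem 3(ii) with $\delta_n=1$. Since $\max_{\Pi_1}v(\cdot,\hat\sigma_2)\ge v(\sigma^*,\hat\sigma_2)\ge0$, the loss is at least $-\min_{\Pi_2}v(\hat\sigma_1,\cdot)$. ∎

**Corollary 3.** The loss is a sum of two nonnegative regrets, with opponent sets $\Omega_2$ and $\Omega_1$. If both classes are countable, apply Lemma 2(b). If $\Pi_1$, say, is uncountable, apply Theorem 3(i) with $\delta_n=1$ and opponent class $\mathcal A_2^{\mathcal S}\subset\Omega_2$. Every member of this class has the property in Lemma 4(a), so $\bar\pi$ can be taken in $\Pi_2$. ∎

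## B Proofs of Lemmas

### B.1 Proof of Lemma 1

Suppose that $\Pi_i$ shatters a set of size $d$, and take one constant trajectory at each of its states. By Hoeffding's inequality, a Hamming ball of radius $1/4$ contains at most a fraction $e^{-d/8}$ of the $2^d$ patterns. Hence $N_H(1/4,\Pi)\ge e^{d/8}$ and $\kappa(\Pi)\ge\frac12\sqrt{d/8}$.

Conversely, a class of sets of VC dimension at most $d$ has an $L_1(Q)$ cover of radius $r\le1$ and size at most $e(d+1)(2e/r)^d$, for every probability measure $Q$ [13]. Apply this to the $M=|\mathcal A_1|+|\mathcal A_2|$ classes $\{\pi^{-1}(a):\pi\in\Pi_i\}$. Take $Q$ to be the empirical measure of the states in the given trajectories, and $r=\epsilon/(2MT)$. Profiles assigned to the same center in all $M$ covers have Hamming distance at most $\epsilon$. Thus $\log N_H(\epsilon,\Pi)\le c(d_1+d_2)\log(2/\epsilon)$, which gives the remaining claims. ∎

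### B.2 Proof of Lemma 2

**Step 1: An observable error bound.** Let $D_n=\sum_\zeta|(\mathbb E_{\mathcal D}-\mathbb E)[W\mathbf 1_\zeta]|$. Each $g_\pi$ is $W$ times a $[0,1]$-valued function of $\zeta$. Hence $|\hat v-v|\le D_n$ for all Markov profiles, and $|\hat f-f|\le D_n$. Symmetrization for each $\zeta$ gives
$$\mathbb E[D_n]\le\mathbb E[U_n]\le2B\sum_\zeta\min\Big\{\mathbb P(\zeta),\sqrt{\mathbb P(\zeta)/n}\Big\}.$$
The right side tends to $0$ by dominated convergence.

Changing one trajectory changes each of $D_n$ and $U_n$ by at most $2B/n$. Let $\mathcal E_n$ be the event that $|D_n-\mathbb E D_n|$, $|U_n-\mathbb EU_n|$ and $\sup_m|\hat\eta_m-\eta_m|$ are all at most $n^{-1/4}$. The McDiarmid and Dvoretzky–Kiefer–Wolfowitz inequalities give
$$\mathbb P(\mathcal E_n^c)\le6e^{-\sqrt n/(2B^2)}.$$
On $\mathcal E_n$, we have $D_n\le\hat\epsilon\le\bar\epsilon_n:=\mathbb E[U_n]+3n^{-1/4}$, and $\bar\epsilon_n\to0$.

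**Step 2: The selected cell.** Call a cell *good* if $\eta_m\le1/k$ and $\max_Hf=f^*$. Good cells exist because $f^*$ is attained and $\eta_m\to0$. On $\mathcal E_n$, every good cell passes the tests of Algorithm 1, and every passing cell satisfies
$$\eta_m\le1/k+2\bar\epsilon_n,\qquad \max_Hf\ge f^*-4\bar\epsilon_n.$$
For large $n$, none of the finitely many cells before the first good cell satisfies both inequalities. The algorithm then selects the first good cell $(k,m,H)$, which is nonrandom. If $\Pi_1$ is countable, $H$ is a single optimal policy. This proves (b).

**Step 3: The deviation within the cell.** We use the following maximal inequality [16, Theorems 2.6.4 and 2.14.1]. For a class $\mathcal C$ of sets of VC dimension at most $D$, with $D\ge1$, and a bounded function $X$,
$$\mathbb E\sup_{C\in\mathcal C}|(\mathbb E_{\mathcal D}-\mathbb E)[X\mathbf 1_C]|\le c\sqrt{D\,\mathbb E[X^2]/n}.$$
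Our suprema can be restricted to countable dense subclasses, so they are measurable.

Let $J_1,J_2$ be policy classes of dimension at most $r$, with $r\ge1$. By Sauer's lemma, $J_1\times J_2$ has at most $(elT/r)^{r(|\mathcal A_1|+|\mathcal A_2|)}$ restrictions to the states of $l\ge r$ trajectories. This is less than $2^l$ once $l\ge cr$. So the sets of trajectories consistent with these profiles have VC dimension at most $cr$. For any event $E$ concerning one trajectory, taking $X=W\mathbf 1_E$ gives
$$\mathbb E\sup_{\pi\in J_1\times J_2}|(\mathbb E_{\mathcal D}-\mathbb E)[g_\pi\mathbf 1_E]|\le c\sqrt{r\,\mathbb P(E)/n}. \tag{7}$$
The same holds when $J_2$ is a single Markov policy, by absorbing its probabilities into $X$.

Put $d=d_2$ if $O=\Pi_2$, and $d=1$ if $O$ is a singleton. We may assume $d<\infty$. Let $E=\{\max_{t\le T}s_t>m\}$, so $\mathbb P(E)\le1/k$. Outside $E$, all members of $H$ act identically. Apply (7) on $E^c$ with $J_1$ a singleton, and on $E$ with $J_1=H$:
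$$\mathbb E\sup_{H\times O}|\hat v-v|\le c\sqrt{\frac dn}+c\sqrt{\frac{\max\{k,d\}}{kn}}\le2c\sqrt{\frac dn}.$$
When this cell is selected, the regret is at most twice this supremum, and $|\hat f(\hat\pi_1)-f^*|$ is at most the supremum. The event $\mathcal E_n^c$ contributes $o(n^{-1/2})$. This proves (a). ∎

### B.3 Proof of Lemma 3

A policy is determined by the sets on which it plays each action. Hence, for some $a$, the compact set $\mathcal B$ of vectors $(\mathbf 1\{\pi(x)=a\})_{x\in\mathcal S}$, $\pi\in\Pi_1$, is uncountable. Take $K\subset\mathcal B$ from Lemma 4(b).

We construct finite sets $F_0\subset F_1\subset\cdots$ and vectors $\phi_\nu\in K$, indexed by finite words $\nu$ over $\{\pm1\}^d$. The vector for the empty word is arbitrary. At each level $k\ge1$, we require that:

- $\phi_{\omega_1\cdots\omega_k}$ agrees with $\phi_{\omega_1\cdots\omega_{k-1}}$ on $F_{k-1}$;
- the $2^{dk}$ vectors of level $k$ are linearly independent on $F_k\setminus F_{k-1}$.

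Each $K[\phi_\nu,F_{k-1}]$ has infinitely many restrictions to $\mathcal S\setminus F_{k-1}$, whereas a space of dimension $r$ contains at most $2^r$ zero-one vectors. We can therefore choose the level-$k$ vectors one at a time, keeping them independent on $\mathcal S\setminus F_{k-1}$. A finite independent family remains independent on some finite set of coordinates. Adding that set to $F_{k-1}$ gives $F_k$.

By independence, for any $w_k>0$ we can define $q_j$ on $F_k\setminus F_{k-1}$ so that, for all words of length $k$,
$$\sum_{x\in F_k\setminus F_{k-1}}q_j(x)\,\phi_{\omega_1\cdots\omega_k}(x)=w_k\omega_{k,j}.$$
Rescale so that $w_k$ and the $\ell_1$ norms of these pieces are at most $2^{-k}$. Set $q_j=0$ elsewhere.

For an infinite sequence $\omega$, any limit point of $(\phi_{\omega_1\cdots\omega_k})_k$ lies in $\mathcal B$ and agrees with $\phi_{\omega_1\cdots\omega_k}$ on $F_k$ for every $k$. A corresponding policy $\pi\in\Pi_1$ satisfies $u(\pi)=\theta(\omega)$. ∎

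### B.4 Proof of Lemma 4

(a) Otherwise, every member of $H$ has a neighborhood $H[\pi,F]$ of finite dimension. By compactness, finitely many of these cover $H$. Sauer's lemma then gives $\dim H<\infty$, a contradiction.

(b), (c) Call a class *small* if it is countable in (b), or $\sigma$-VC in (c). Subsets and countable unions of small classes are small. There are only countably many distinct sets $H[\pi,F]$. Remove all the small ones from $H$, and let $K$ be the remainder. The removed part is small, so $K$ is nonempty. For $\pi\in K$, the set $H[\pi,F]$ is not small, and hence neither is $K[\pi,F]$. In (c), this implies $\dim K[\pi,F]=\infty$. ∎
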